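# ON MAXIMUM LIKELIHOOD ESTIMATION AT THE BOUNDARY OF A HÖLDER BALL

Claude

*Autonomous unpublished manuscript*

The efficiency theory for maximum likelihood over a smoothness class assumes that the true function is an interior point, although such points form a meagre set. We study the remaining points when a log-density or an exponential family regression function on an interval has its $p$th derivative bounded, for any integer $p\ge1$, and the bounds on lower derivatives are not attained. Functionals with a quadratic remainder and a gradient of bounded variation are then always estimated at the rate $n^{-1/2}$. The limit law is given by a projection of white noise onto the tangent cone. All these estimates are efficient if and only if the $p$th derivative stays at its bound on no interval, as is the case at a generic point. In dimension $d\ge2$ the conclusion is reversed: in normal regression with uniform design and $p>d/2$, the plug-in estimate of a polynomial moment is generically not $\sqrt n$-consistent.

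*AMS subject classifications.* 62G20, 62F12, 41A15.

*Key words and phrases.* Maximum likelihood, boundary point, efficiency, tangent cone, spline projection.

**1. Introduction.** Suppose that the law of $n$ i.i.d. observations is indexed by a function $\phi_0$ on $[0,1]$, known to lie in

$$\Phi=\{\phi:\ \|\phi^{(j)}\|_\infty\le L_j \text{ for } 0\le j<p,\ \ |\phi^{(p)}|\le L \text{ a.e.}\}.$$

Here $\phi^{(p-1)}$ is absolutely continuous and all the bounds are positive. Let $\gamma_n$ be the average log-likelihood. Following Wong and Severini (1991), we call $\hat\phi_n\in\Phi$ an $\varepsilon_n$-MLE if $\gamma_n(\hat\phi_n)\ge\sup_\Phi\gamma_n-\varepsilon_n$. Those authors gave conditions under which $\rho(\hat\phi_n)$ is efficient for smooth functionals $\rho$ when $\varepsilon_n=o(n^{-1})$, and their examples are classes of this kind.

Their proof moves $\phi_0$ both ways along the gradient of $\rho$. The room to do so comes from their Condition A2, which can hold only if $\|\phi_0^{(p)}\|_\infty<L$. In finite dimensions an interiority assumption excludes a negligible set. Here it excludes all but a meagre subset of $\Phi$, including every function for which $L$ is the correct smoothness constant. We ask what the plug-in estimate does at the excluded points.

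For a Euclidean parameter, the answer is that the normalized error converges to the projection of a normal vector onto the tangent cone [Chernoff (1954), Geyer (1994)]. That argument does not extend. White noise does not belong to the Hilbert space in which it would be projected, and $\sqrt n(\hat\phi_n-\phi_0)$ need not be bounded in that space. It turns out that the answer depends on the dimension of the domain.

On an interval, Chernoff's theorem survives. Let $\Phi^\circ$ be the open dense subset of $\Phi$ on which the bounds of order $j<p$ are strict. Theorem 1 shows that the relevant projections are Lipschitz in the Kolmogorov distance and therefore act on white noise. Theorem 2 derives, under regularity conditions on the likelihood, the limit law of the integrated estimate at every point of $\Phi^\circ$. Theorem 3 identifies which smooth functionals with gradients of bounded variation are estimated efficiently. The only obstacle is an interval on which $\phi_0^{(p)}\equiv L$ or $\phi_0^{(p)}\equiv-L$. Thus efficiency can hold even when $|\phi_0^{(p)}|=L$ almost everywhere, so that $\phi_0$ cannot be moved both ways in any direction except a polynomial of degree less than $p$.

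On a square or a cube, Chernoff's theorem fails. Theorem 5 shows, for normal regression with uniform design, that the rate $n^{-1/2}$ is lost at a generic point, however large $p>d/2$ may be.

We now compare these results with earlier work. Nickl (2007) and Gach and Pötscher (2011) proved uniform central limit theorems for the MLE over a Sobolev ball, again for an interior density. Limit laws at boundary points are known under shape constraints of first and second order. For monotone densities see Carolan and Dykstra (1999), Jankowski (2014) and Söhl (2015), and for convex least squares see Chen and Wellner (2016). Theorem 1 is a two-sided analogue, for every order, of the inequalities of Marshall (1970) and Dümbgen, Rufibach and Wellner (2007). Wang (2026) found the integrated squared bias of Lipschitz least squares at $\phi_0(x)=Lx_1$. As in Theorem 5, the fit there gives up slope in one direction in order to follow the noise in others. That work concerns $L_2$ loss, and its class has $p\le d/2$ when $d\ge2$.

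Our main external tool is Shadrin's (2001) solution of de Boor's problem on spline projections. Combining it with Demko's (1977) theorem is a known device; see Passenbrunner and Shadrin (2014). Forms of our Lemma 2 without weights go back to Crouzeix and Thomée (1987) and Volkov (2005), and weights on fine meshes were treated by Keryan and Passenbrunner (2018).

Section 2 states the results. Section 3 verifies their conditions for density estimation and regression, and Section 4 contains the proofs.

**2. Main results.**

2.1. *Regularity conditions.* We give $\Phi$ the uniform topology, in which it is compact. By the Arzelà–Ascoli theorem, convergence in $L_2$, uniform convergence and convergence in $C^{p-1}$ coincide on $\Phi$.

The $n$th sample is drawn under $\phi_n$, where $\phi_n\to\phi_0\in\Phi^\circ$. We put $u_n=\hat\phi_n-\phi_n$. Estimates are assumed measurable, $\varepsilon_n=o(n^{-1})$ throughout, and $c$ is a generic constant.

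CONDITION B1. The Fisher inner product at $\phi$ is $\langle h_1,h_2\rangle_\phi=\int h_1h_2w_\phi\,dx$. The weights $w_\phi$ are equicontinuous, uniformly bounded and uniformly bounded away from zero, and $|w_\phi-w_\psi|\le c|\phi-\psi|$ pointwise.

Write $J_\phi f(x)=\int_0^xfw_\phi$. We omit the subscript when $\phi=\phi_0$, and $\|\cdot\|$ is the corresponding norm on $L_2$.

CONDITION B2. $\|u_n\|_\infty\to_P0$. With probability tending to 1, $\gamma_n(\phi)\le\gamma_n(\hat\phi_n)+\varepsilon_n$ for all $\phi$ in a fixed neighbourhood of $\phi_0$ in $\Phi$.

CONDITION B3. There are random signed measures $\xi_n$ on $[0,1]$ of total variation $O_p(1)$, and variables $M_n=O_p(1)$, such that for all $h\in\Phi-\hat\phi_n$ and $0\le t\le1$,

$$\gamma_n(\hat\phi_n+th)-\gamma_n(\hat\phi_n)\ge t\Big(\int h\,d\xi_n-\langle u_n,h\rangle_{\phi_n}\Big)-M_nt^2(\|h\|^2+n^{-1}).$$

CONDITION B4. The process $\sqrt n\,\xi_n[0,x]$ converges weakly in the uniform norm to $W$. Here $W$ is Brownian motion with variance function $J1$ or, in a density model, the corresponding Brownian bridge.

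In a density model $J1(1)=1$, and true values and functionals are restricted to the $\phi$ with $\int e^\phi=1$. None of these conditions requires room to move around $\phi_0$ in the $p$th derivative.

2.2. *Limit distribution.* Let $K=\{\phi:|\phi^{(p)}|\le L \text{ a.e.}\}$. The tangent cone $T$ at $\phi_0$ is the closure in $L_2$ of $\bigcup_{t>0}t(K-\phi_0)$. An open interval is called *saturated* if $\phi_0^{(p)}=L$ a.e. on it or $\phi_0^{(p)}=-L$ a.e. on it. For a closed convex set $C\subset L_2$, let $\Pi_C$ be the metric projection in the norm $\|\cdot\|$.

THEOREM 1 (Stability). *Let the weight $w$ be positive and continuous. Let $C=T$, or $C=t(K-\phi)$ with $t>0$ and $\phi\in K$. Then, for all $f_1,f_2\in L_2$,*

$$\|J\Pi_Cf_1-J\Pi_Cf_2\|_\infty\le\kappa\,\|Jf_1-Jf_2\|_\infty. \tag{1}$$

*The constant $\kappa$ depends only on $p$, on upper and lower bounds for $w$, and on its modulus of continuity.*

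The range of $J$ is dense in $C_0=\{F\in C[0,1]:F(0)=0\}$. Hence $J\Pi_CJ^{-1}$ has a unique Lipschitz extension $\Lambda_C:C_0\to C_0$. We regard $\Lambda_T(W)$ as the primitive of the projection of white noise onto $T$.

THEOREM 2. *Suppose Conditions* B1–B4 *hold.*

(i) $\|J_{\phi_n}u_n\|_\infty=O_p(n^{-1/2})$.

(ii) *If $\sqrt n(\phi_n-\phi_0)\to h$ in $L_2$, then in $C[0,1]$,*

$$\sqrt n\,Ju_n\to_D\Lambda_T(W+Jh)-Jh.$$

(iii) *If, in addition, $\phi_0$ has no saturated interval, then $\Lambda_T$ is the identity and $\sup_x|Ju_n(x)-\xi_n[0,x]|=o_p(n^{-1/2})$.*

REMARKS. (i) In the examples the conditions hold for every sequence $\phi_n\to\phi_0$. The bound in (i) is then uniform over compact subsets of $\Phi^\circ$.

(ii) If $p=1$ and $\phi_0'\equiv-L$, then $T$ is the cone of nondecreasing functions. In this case $\Lambda_T(W)$ is the greatest convex minorant of $W$ in the time scale $J1$.

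2.3. *Estimation of smooth functionals.* Suppose that, for some $\omega>0$,

$$|\rho(\phi)-\rho(\phi_0)-\langle v,\phi-\phi_0\rangle|\le c\|\phi-\phi_0\|^{1+\omega}. \tag{2}$$

In a density model the gradient $v$ is centred, so that $\langle v,1\rangle=0$. The feasible directions at $\phi_0$ form a convex cone with dense span. Thus $N(0,\|v\|^2)$ is the best limit for a regular estimate, at boundary points as well as interior ones [van der Vaart (1998), Theorem 25.20].

For $v$ of bounded variation and $F\in C_0$, define $\int v\,dF$ by integration by parts. This is continuous in $F$, and $\int v\,d(Jf)=\langle v,f\rangle$.

THEOREM 3. *Suppose Conditions* B1–B4 *and* (2) *hold, $v$ has bounded variation, and $\|u_n\|^{1+\omega}=o_p(n^{-1/2})$.*

(i) *If $\phi_n\equiv\phi_0$, then $\sqrt n(\rho(\hat\phi_n)-\rho(\phi_0))\to_DZ_v=\int v\,d\Lambda_T(W)$, and $\operatorname{Var}Z_v\le\|v\|^2$.*

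(ii) *The following are equivalent:* (a) $Z_v\sim N(0,\|v\|^2)$; (b) $\operatorname{Var}Z_v=\|v\|^2$; (c) *$v$ and $-v$ belong to $T$. When they hold, $\sqrt n(\rho(\hat\phi_n)-\rho(\phi_n))$ has this normal limit along every sequence in Theorem* 2(ii).

(iii) *Statement* (c) *implies that $v$ is a polynomial of degree less than $p$ on each saturated interval. The converse holds if no two maximal saturated intervals share an endpoint. In particular,* (c) *holds for every $v$ if and only if there is no saturated interval.*

(iv) *The functions with no saturated interval form a residual subset of $\Phi^\circ$. Those with $\|\phi^{(p)}\|_\infty<L$ form a meagre subset.*

REMARKS. (i) The condition on $\|u_n\|$ corresponds to (F1) of Wong and Severini. In the examples it is automatic for $\omega=1$.

(ii) Their condition (F2) asks $v$ to have $p$ bounded derivatives. Bounded variation is enough here, so indicator functions are allowed.

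2.4. *Semiparametric models.* Given $(X_1,X_2)\in[0,1]^2$, let $Y$ have density proportional to $\exp\{\eta y-A(\eta)\}$ with respect to a fixed measure, where $\eta=\theta X_1+\lambda(X_2)$. Let $\theta$ range over a compact interval and $\lambda$ over $\Phi$. Assume that $\eta$ stays in a compact subset of the interior of the natural parameter space, that $A''>0$, and that $X_2$ has a continuous positive density $g$. Put $a=A''(\theta_0X_1+\lambda_0(X_2))$ and

$$w(x)=E(a\mid X_2=x)\,g(x),\qquad h^*(x)=\frac{E(aX_1\mid X_2=x)}{E(a\mid X_2=x)},\qquad i=E\,a\,(X_1-h^*(X_2))^2.$$

Thus $h^*$ is the least favourable direction and $i$ is the minimal Fisher information. Define $J$, $T$ and the Brownian motion $W$ from $w$ and $\lambda_0$.

THEOREM 4. *Suppose that $\theta_0$ is interior, $\lambda_0\in\Phi^\circ$, $w$ is continuous, $h^*$ has bounded variation and $i>0$. If $(\hat\theta_n,\hat\lambda_n)$ is an $\varepsilon_n$-MLE, then $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to the unique root $\tau$ of*

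$$i\tau=S+\int h^*\,d(I-\Lambda_T)(W-\tau Jh^*),$$

*where $S\sim N(0,i)$ is independent of $W$. If $\pm h^*\in T$, and in particular if $\lambda_0$ has no saturated interval, then $\tau\sim N(0,i^{-1})$.*

2.5. *Several variables.* Let $Y=\phi(X)+e$, with $X$ uniform on $[0,1]^d$ and $e$ an independent standard normal variable. Let

$$\Phi_d=\{\phi:\|\partial^\beta\phi\|_\infty\le L_\beta \text{ for all } |\beta|\le p\},$$

where the bounds are positive and derivatives of order $p$ are weak. Write $L$ for the bound on $\partial_1^p\phi$, and take $\rho(\phi)=\int x_1^p\phi(x)\,dx$. This functional is estimated at the rate $n^{-1/2}$ by a sample mean.

THEOREM 5. *Let $d\ge2$ and $p>d/2$, and let $\hat\phi_n$ be any sequence of $\varepsilon_n$-MLEs over $\Phi_d$.*

(i) *Suppose that $\phi_0\in\Phi_d$ is infinitely differentiable, that $\partial_1^p\phi_0=L$ on a slab $\{x_1\in I\}$ with $I$ an open interval, that $\min\partial_1^p\phi_0>-L$, and that all other bounds are strict. Then $\sqrt n(\rho(\hat\phi_n)-\rho(\phi_0))\to-\infty$ in probability.*

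(ii) *For all $\phi_0$ in a residual subset of $\Phi_d$ and every $M$,*

$$\limsup_nP_{\phi_0}\{\sqrt n(\rho(\hat\phi_n)-\rho(\phi_0))<-M\}=1.$$

REMARKS. (i) The restriction to $\Phi^\circ$ in one dimension cannot simply be dropped. In the same model with $d=1$ and $\phi_0\equiv L_0$, we have $\sqrt n\int(\hat\phi_n-\phi_0)\to-\infty$ in probability. This is shown after the proof of Theorem 5.

(ii) We do not determine the exact rate in Theorem 5. Nor do we treat points at which a bound of order $1\le j<p$ is attained.

**3. Examples.** In both examples the criterion has the form

$$\gamma_n(\phi)=\int\phi\,dS_n-\int A(\phi)\,dG_n+\text{const}.$$

Here $G_n$ is a probability measure approximating a law $G$ with continuous positive density $g$, and $w_\phi=A''(\phi)g$.

EXAMPLE 1 (Density estimation). Let the observations have density $e^\phi$, and let $\hat\phi_n$ be an $\varepsilon_n$-MLE among the normalized members of $\Phi$. As in Silverman (1982), extend the criterion to all of $\Phi$ by $\gamma_n(\phi)=E_n\phi-\int e^\phi+1$, where $E_n$ denotes the sample mean. Then $S_n$ is the empirical measure, $A=\exp$, and $G_n=G$ is Lebesgue measure. For $\phi$ near $\phi_0\in\Phi^\circ$, the function $\phi-\log\int e^\phi$ lies in $\Phi$ and has a criterion value at least $\gamma_n(\phi)$. This gives the inequality in Condition B2.

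Up to $O(\|u_n\|^2)$, $J_{\phi_n}u_n$ is the error of the fitted distribution function. That estimate is therefore $\sqrt n$-consistent throughout $\Phi^\circ$. When there is no saturated interval, it is within $o_p(n^{-1/2})$ of the empirical distribution function.

The entropy functional $\int\phi e^\phi$, considered by Wong and Severini, satisfies (2) with $\omega=1$ and $v=\phi_0-E\phi_0(Y)$. On a saturated interval this gradient is a polynomial of degree exactly $p$. Hence the plug-in entropy is efficient if and only if there is no such interval. For $p=2$, efficiency fails at a truncated normal density with variance parameter $1/L$ belonging to $\Phi^\circ$.

EXAMPLE 2 (Conditionally exponential family model). Let $X$ have law $G$. Given $X$, let $Y$ follow an exponential family with natural parameter $\phi(X)$ and cumulant function $A$. Assume that $[-L_0,L_0]$ lies in the interior of the natural parameter space and that $A''>0$. Then $S_n=n^{-1}\sum Y_j\delta_{X_j}$, and $G_n$ is the empirical law of the $X_j$.

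We verify the conditions for both examples together. Condition B1 is clear. Put $Z_n=S_n-A'(\phi_n)G_n$. By the uniform Donsker theorem for VC classes [van der Vaart and Wellner (1996), Section 2.8], $\sqrt nZ_n[0,x]$ converges weakly to $W$. Also $\sqrt n(G_n-G)[0,x]$ converges weakly to a continuous process, which is zero in Example 1.

Comparing $\gamma_n(\hat\phi_n)$ with $\gamma_n(\phi_n)$ gives

$$c\int u_n^2\,dG_n\le\int u_n\,dZ_n+\varepsilon_n.$$

Integration by parts shows that $\int u_n\,dZ_n$ and $\int u_n^2\,d(G_n-G)$ are $O_p(n^{-1/2})$. Hence $\|u_n\|\to_P0$, and Condition B2 follows. Lemma A below now improves both bounds to $o_p(n^{-1/2})$, so that $\|u_n\|^2=o_p(n^{-1/2})$.

Define $\xi_n=S_n-A'(\hat\phi_n)G_n+u_nw_{\phi_n}dx$, and put $D=A'(\hat\phi_n)-A'(\phi_n)$. Then

$$\xi_n=Z_n-D\,(G_n-G)-\{D-A''(\phi_n)u_n\}\,G.$$

The distribution function of the second term is $o_p(n^{-1/2})$ by Lemma A, and that of the third is $O(\|u_n\|^2)$. This proves Condition B4.

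Finally, for $h\in\Phi-\Phi$, integration by parts gives

$$\int h^2\,dG_n\le c\|h\|^2+O_p(n^{-1/2})\|h\|\le O_p(1)(\|h\|^2+n^{-1}),$$

uniformly in $h$. Condition B3 follows from Taylor's formula.

LEMMA A. *Let $\nu_n$ be random signed measures such that $V_n(x)=\nu_n[0,x]$ converges weakly, in the uniform norm, to a process with paths in $C_0$. Let $f_n$ be random functions with a common Lipschitz constant and $\|f_n\|_\infty\to_P0$. Then $\sup_x|\int_{[0,x]}f_n\,d\nu_n|\to_P0$.*

PROOF. Let $V_{n,k}$ be the polygon that vanishes at 0 and agrees with $V_n$ at $j/k$, $1\le j\le k$. Integrating by parts against $V_n-V_{n,k}$ bounds the supremum by

$$(\|f_n\|_\infty+c)\|V_n-V_{n,k}\|_\infty+2k\|f_n\|_\infty\|V_n\|_\infty.$$

Let $n\to\infty$ and then $k\to\infty$. □

**4. Technical proofs.** We begin with splines. Take knots

$$0=t_1=\dots=t_p<t_{p+1}<\dots<t_N<t_{N+1}=\dots=t_{N+p}=1,$$

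and let $N_1,\dots,N_N$ be the B-splines of degree $p-1$. They are nonnegative and sum to 1. The function $N_j$ is supported on $[t_j,t_{j+p}]$ and has integral $(t_{j+p}-t_j)/p$. Each partial sum $\sum_{j\le l}N_j$ is nonincreasing [de Boor (2001)]. Put

$$B_j=N_j\Big/\int N_j,\qquad \Gamma^w=\Big(\int B_jN_l\,w\Big)_{j,l}.$$

We use two published results, stated as in Passenbrunner and Shadrin (2014), Theorems 5.1 and 5.2. Matrix norms are operator norms on $\ell_\infty$.

*Shadrin's theorem.* For $w\equiv1$, $\|(\Gamma^1)^{-1}\|\le c_p$, where $c_p$ depends only on $p$.

*Demko's theorem.* If $\Gamma$ is a band matrix, then $|(\Gamma^{-1})_{jl}|\le cq^{|j-l|}$. Here $c$ and $q<1$ depend only on the bandwidth and on bounds for $\|\Gamma\|$ and $\|\Gamma^{-1}\|$.

In the next two lemmas, constants depend only on the quantities listed in Theorem 1.

LEMMA 1. *$\|(\Gamma^w)^{-1}\|\le c$ for all choices of knots.*

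PROOF. Let $s=\sum z_jN_j$ and $b=\Gamma^wz$, and write $|\cdot|$ for the maximum norm of a vector. We have

$$w(t_j)(\Gamma^1z)_j=b_j-\int B_j\,s\,\{w-w(t_j)\}.$$

Let $\Omega$ be the modulus of continuity of $w$, and fix $\delta>0$. If $t_{j+p}-t_j\le\delta$, the last integral is at most $\Omega(\delta)|z|$ in absolute value. Otherwise $\int B_j^2\le p/\delta$, and it is at most $c\delta^{-1/2}\|s\|$. Moreover,

$$\|s\|^2=\sum z_jb_j\int N_j\le|z|\,|b|.$$

Shadrin's theorem therefore gives

$$|z|\le c\{|b|+\Omega(\delta)|z|+\delta^{-1/2}(|z|\,|b|)^{1/2}\}.$$

Choose $\delta$ with $c\,\Omega(\delta)\le\frac12$ and solve for $|z|$. □

LEMMA 2. *Let $P$ be the orthogonal projection, with weight $w$, onto the span of the $N_j$. Then $\|JPf\|_\infty\le\kappa\|Jf\|_\infty$ for all $f\in L_2$ and all choices of knots.*

PROOF. Fix $x\in(0,1]$. Let $l$ be the largest index with $t_l<x$, and put $s_0=\sum_{j\le l}N_j$. The function $r=1_{[0,x]}-s_0$ is bounded by 1 and vanishes outside $[t_l,t_{l+p}]$. The vector $(\int B_jrw)_j$ thus has fewer than $2p$ nonzero entries, each bounded by $\max w$.

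The coefficients of $Pr$ are obtained by applying $(\Gamma^w)^{-1}$ to this vector. By Lemma 1 and Demko's theorem, their absolute values have sum at most $c$. Each $N_j$ has total variation at most 2, and $s_0$ is monotone with values in $[0,1]$. Hence $s=P1_{[0,x]}=s_0+Pr$ has supremum norm and total variation at most $c$. Since $P$ is self-adjoint,

$$|JPf(x)|=|\langle f,s\rangle|=\Big|\int s\,d(Jf)\Big|\le\kappa\|Jf\|_\infty.\qquad\square$$

PROOF OF THEOREM 1. Let $K_k$ be the set of splines $s$ of degree $p-1$, with simple knots $j/k$, $0<j<k$, such that the jumps $d_j$ of $s^{(p-1)}$ satisfy $|d_j|\le L/k$.

We first prove (1) for $C=K_k$. Given $f$, fix those jumps of $\Pi_{K_k}f$ that equal $\pm L/k$ and leave the others free. This defines an affine space on which $\Pi_{K_k}f$ minimizes the distance to $f$ locally, and hence globally. Its direction space is the full spline space on the free knots. Only finitely many affine spaces arise in this way.

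It follows that the continuous path $t\mapsto\Pi_{K_k}\{f_1+t(f_2-f_1)\}$ agrees at each $t$ with one of finitely many affine functions of $t$. Each has slope $P(f_2-f_1)$ for some projection $P$ as in Lemma 2. Two distinct affine functions agree at most once, so the path is piecewise affine with these slopes. Applying Lemma 2 on each piece and summing gives (1).

Next we pass to $K$. To $\phi\in K$ associate the spline $s$ with the same derivatives of order less than $p$ at 0 and with jumps $d_j=\int_{(j-1)/k}^{j/k}\phi^{(p)}$. Then $s\in K_k$ and $\|s-\phi\|_\infty\le L/k$, and every member of $K_k$ arises in this way. The Hausdorff distance $\Delta_k$ between $K$ and $K_k$ in $L_2$ therefore tends to zero. Adding the two projection inequalities gives

$$\|\Pi_Kf-\Pi_{K_k}f\|^2\le\Delta_k\{\operatorname{dist}(f,K)+\operatorname{dist}(f,K_k)\}\to0.$$

Thus (1) holds for $K$. It holds for $C=t(K-\phi)$ because $\Pi_Cf=t\{\Pi_K(\phi+f/t)-\phi\}$.

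Finally, the sets $C_t=t(K-\phi_0)$ increase with $t$ and their union is dense in $T$. Hence, as $t\to\infty$,

$$\|\Pi_{C_t}f-\Pi_Tf\|^2\le\operatorname{dist}(f,C_t)^2-\operatorname{dist}(f,T)^2\to0,$$

which proves (1) for $T$. □

The maps $\Lambda_{C_t}$ share a Lipschitz constant and converge on a dense set. Consequently,

$$\Lambda_{C_t}\to\Lambda_T\quad\text{uniformly on compact subsets of } C_0. \tag{3}$$

LEMMA 3. *If there is no saturated interval, then $T=L_2$. If $\pm v\in T$, then $v$ is a polynomial of degree less than $p$ on each saturated interval. The converse of the last statement holds if no two maximal saturated intervals share an endpoint.*

PROOF. Let $T^-$ be the polar cone of $T$. Then $\pm v\in T$ if and only if $v\perp T^-$.

Take $f\in T^-$. Since $K$ is invariant under adding polynomials of degree less than $p$, $f$ is orthogonal to them. Taylor's formula gives $\langle f,h\rangle=\int Rh^{(p)}$, where

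$$R(x)=\int_x^1\frac{(t-x)^{p-1}}{(p-1)!}f(t)w(t)\,dt.$$

Here $(-1)^pR^{(p)}=fw$, and $R,\dots,R^{(p-1)}$ are continuous and vanish at 0 and 1. The inequalities $\int R(\phi^{(p)}-\phi_0^{(p)})\le0$, $\phi\in K$, force $\phi_0^{(p)}=L\operatorname{sgn}R$ a.e. on the open set $\{R\ne0\}$. So $R$ vanishes off the saturated intervals. If there are none, then $T^-=\{0\}$ and $T=L_2$.

Now let $I$ be saturated. If $R\in C_c^\infty(I)$ has the sign of $\phi_0^{(p)}$ on $I$, then $(-1)^pR^{(p)}/w\in T^-$. Such functions $R$ span $C_c^\infty(I)$. Thus $v\perp T^-$ implies $v^{(p)}=0$ on $I$ in the sense of distributions.

For the converse, take $f\in T^-$ and its function $R$. Zeros of $R$ accumulate from outside at each endpoint in $(0,1)$ of a maximal saturated interval $I$. Otherwise $I$ could be extended, or would share that endpoint with another saturated interval. By Rolle's theorem, $R,\dots,R^{(p-1)}$ vanish at both ends of $I$. Integration by parts gives $\int_IvR^{(p)}=0$. Off these intervals $R^{(p)}=0$ a.e., so $\langle f,v\rangle=0$. □

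The next lemma replaces an approximate maximizer by an exact projection. Let $F_n$ be the polygon with $F_n(0)=0$ and $F_n(j/n^2)=\xi_n[0,j/n^2]$ for $1\le j\le n^2$.

LEMMA 4. *Suppose Conditions* B2 *and* B3 *hold with an inner product whose weights $w_n$ are uniformly bounded and bounded away from zero. Suppose also that $\|F_n\|_\infty\to_P0$. Put $f_n=F_n'/w_n$ and $\tilde u_n=\Pi_{K-\phi_n}f_n$, the projection having weight $w_n$. Then $\|u_n-\tilde u_n\|=o_p(n^{-1/2})$.*

PROOF. All inner products have weight $w_n$. Since $|\tilde u_n^{(p)}|\le2L$, the supremum norm and total variation of $\tilde u_n$ are at most $c(1+\|\tilde u_n\|)$. Since $0\in K-\phi_n$,

$$\|\tilde u_n\|^2\le\langle f_n,\tilde u_n\rangle=\int\tilde u_n\,dF_n\le c\|F_n\|_\infty(1+\|\tilde u_n\|).$$

So $\tilde u_n\to_P0$ in $L_2$, and therefore in $C^{p-1}$. As $\phi_0\in\Phi^\circ$, the segment from $\hat\phi_n$ to $\phi_n+\tilde u_n$ lies in the neighbourhood of Condition B2 with probability tending to 1.

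Put $h=\tilde u_n-u_n$. The projection inequality gives $\langle f_n-\tilde u_n,h\rangle\ge0$, that is, $\|h\|^2\le\langle f_n-u_n,h\rangle$. The measure $dF_n$ is obtained from $\xi_n$ by moving mass through distances at most $n^{-2}$, and $h$ has a bounded Lipschitz constant. Hence $\langle f_n,h\rangle=\int h\,d\xi_n+O_p(n^{-2})$. Conditions B2 and B3 now give, for $0<t\le1$,

$$\|h\|^2\le\varepsilon_n/t+M_nt(\|h\|^2+n^{-1})+O_p(n^{-2}).$$

Take $t=(n\varepsilon_n)^{1/2}+n^{-1}$. Then $t\to0$ and $\varepsilon_n/t=o(n^{-1})$, so $\|h\|^2=o_p(n^{-1})$. □

PROOF OF THEOREM 2. By Condition B4, $F_n$ differs from $\xi_n[0,\cdot]$ by $o_p(n^{-1/2})$ uniformly, and $\sqrt nF_n\to_DW$ in $C_0$. Apply Lemma 4 with $w_n=w_{\phi_n}$, and Theorem 1 with $f_1=f_n$ and $f_2=0$. This gives

$$\|J_{\phi_n}u_n\|_\infty\le\kappa\|F_n\|_\infty+o_p(n^{-1/2}).$$

By Condition B1, $\kappa$ does not depend on $n$, and (i) follows.

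For (ii), the function $u_n(w_{\phi_n}-w_{\phi_0})$ has $L_1$ norm $o_p(n^{-1/2})$. Absorbing it into $\xi_n$, we may use the fixed weight $w_{\phi_0}$. Put $h_n=\sqrt n(\phi_n-\phi_0)$. Since $\sqrt n(K-\phi_n)=C_{\sqrt n}-h_n$, Lemma 4 and (3) give

$$\begin{aligned}\sqrt nJu_n&=\Lambda_{C_{\sqrt n}}(\sqrt nF_n+Jh_n)-Jh_n+o_p(1)\\&=\Lambda_T(\sqrt nF_n+Jh)-Jh+o_p(1).\end{aligned}$$

Part (ii) follows by continuous mapping, and (iii) by Lemma 3. □

PROOF OF THEOREM 3. Along the sequences of Theorem 2(ii), (2) gives

$$\sqrt n(\rho(\hat\phi_n)-\rho(\phi_n))=\int v\,d(\sqrt nJu_n)+o_p(1).$$

The limit is therefore $H(W+Jh)-\langle v,h\rangle$, where $H(F)=\int v\,d\Lambda_T(F)$.

The cone $T$ is invariant under adding constants. In a density model $\langle v,1\rangle=0$, so $H$ is unchanged by adding a multiple of $J1$ to $F$. We may thus take $W$ to be Brownian motion in every case.

Since $\Pi_T$ is nonexpansive,

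$$|H(F+Jf)-H(F)|\le\|v\|\,\|f\|.$$

This holds first for $F$ in the range of $J$, and then for all $F\in C_0$ by continuity. For a functional with this Lipschitz property, the Wiener chaos components $H_k$ of $H(W)$ satisfy $\sum_{k\ge1}k\,EH_k^2\le\|v\|^2$ [Bogachev (1998), Chapter 5]. Hence $\operatorname{Var}Z_v\le\|v\|^2$, which completes (i).

Suppose (b) holds. Then $H_k=0$ for $k\ge2$, so $H(W)$ is a constant plus the Wiener integral of some $z\in L_2$ with $\|z\|=\|v\|$. By the Cameron–Martin theorem, $H(W+Jf)-H(W)=\langle z,f\rangle$ almost surely for each $f$. As $H$ is continuous and $W$ has full support in $C_0$, this identity holds at $W=0$. Thus

$$\langle v,\Pi_Tf\rangle=\langle z,f\rangle\quad\text{for all } f\in L_2.$$

Take $f=\pm z$. Since $\|\Pi_T(\pm z)\|\le\|v\|$, the equality case of the Cauchy–Schwarz inequality gives $\Pi_T(\pm z)=\pm v$. This is (c).

Suppose (c) holds. Since $f-\Pi_Tf\in T^-$ is orthogonal to $v$, we have $H(F)=\int v\,dF$. The limit is then $\int v\,dW\sim N(0,\|v\|^2)$ for every $h$. Clearly (a) implies (b), so (ii) is proved.

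Part (iii) follows from Lemma 3. When a saturated interval exists, $v=x^p$, centred if necessary, violates (c).

For (iv), fix an interval with rational endpoints. The set of $\phi$ for which it is saturated is closed. It has empty interior, since $(1-\delta)\phi\to\phi$ as $\delta\to0$. The set $\{\|\phi^{(p)}\|_\infty\le L-1/k\}$ is also closed. It has empty interior because changing $\phi^{(p)}$ to $L$ on a short interval moves $\phi$ little in $C^{p-1}$. In a density model, renormalize after each perturbation. Countable unions of these sets give both assertions. □

PROOF OF THEOREM 4. Write $b=\hat\theta_n-\theta_0$ and $u_n=\hat\lambda_n-\lambda_0$. Let $\eta_0$ be the true natural parameter, and put

$$\zeta=bX_1+u_n(X_2),\qquad e=Y-A'(\eta_0),\qquad D=A'(\eta_0+\zeta)-A'(\eta_0).$$

Below, $E$ integrates over a new observation with the estimates held fixed. We have

$$cE_n\zeta^2\le E_n(e\zeta)+\varepsilon_n,\qquad E(a\zeta^2)=ib^2+\|u_n+bh^*\|^2.$$

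Lemma A applies to the measure $\sqrt nE_n(e;X_2\in\cdot)$, and to $\sqrt n(E_n-E)(U;X_2\in\cdot)$ for each fixed bounded variable $U$. The two-step argument of Section 3 therefore shows that $b^2$, $\|u_n\|^2$ and $E_n\zeta^2$ are $o_p(n^{-1/2})$. Since $D=a\zeta+O(\zeta^2)$, a further use of Lemma A gives, uniformly in $x$,

$$E_n(DU;X_2\le x)=E(a\zeta U;X_2\le x)+o_p(n^{-1/2}). \tag{4}$$

The criterion $\lambda\mapsto\gamma_n(\hat\theta_n,\lambda)$ satisfies Conditions B2 and B3 with $\xi_n=E_n(e-D;X_2\in\cdot)+u_nw\,dx$. Put $\tau_n=\sqrt nb$, and let $W_n$ be the polygonal version of $\sqrt nE_n(e;X_2\le x)$. Taking $U=1$ in (4) gives $\sqrt nF_n=W_n-\tau_nJh^*+o_p(1)$. By Lemma 4 and Theorem 1,

$$\sqrt nJu_n=\Lambda_{C_{\sqrt n}}(W_n-\tau_nJh^*)+o_p(1).$$

The derivative of $\gamma_n$ in $\theta$ at the estimate is $E_n\{(e-D)X_1\}$. It is $O_p(\varepsilon_n^{1/2})$, because $\theta_0$ is interior and the second derivative is bounded. Take $U=X_1$ and $x=1$ in (4), and use $E(aX_1^2)=i+\|h^*\|^2$. We obtain

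$$\tau_n(i+\|h^*\|^2)+\int h^*\,d\Lambda_{C_{\sqrt n}}(W_n-\tau_nJh^*)=\sqrt nE_n(eX_1)+o_p(1).$$

Since projections are nonexpansive, the left side increases in $\tau_n$ with slope at least $i$. It is Lipschitz in $W_n$, uniformly in $n$. The root of the equation is thus a uniformly Lipschitz function of $W_n$ and the right side, and by (3) these functions converge pointwise.

The variable $e\{X_1-h^*(X_2)\}$ has variance $i$ and is uncorrelated with every $e1\{X_2\le x\}$. Hence $(W_n,\sqrt nE_n(eX_1))\to_D(W,S+\int h^*dW)$, and the stated limit follows. If $\pm h^*\in T$, the integral in the statement of the theorem vanishes, so $\tau=S/i$. □

PROOF OF THEOREM 5. Put $u_n=\hat\phi_n-\phi_0$ and $R_n(h)=E_n\{(e-u_n)h\}$. The class $\Phi_d$ has uniform-norm entropy $O(\delta^{-d/p})$, with $d/p<2$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. The classes $\{eu\}$, $\{u^2\}$ and $\{uh\}$, indexed by $u\in\Phi_d-\phi_0$, are therefore Donsker for each fixed bounded $h$.

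The inequality $\frac12E_nu_n^2\le E_n(eu_n)+\varepsilon_n$ gives $\|u_n\|\to_P0$. By asymptotic equicontinuity, $E_n(eu_n)=o_p(n^{-1/2})$ and

$$R_n(h)=E_n(eh)-\int u_nh+o_p(n^{-1/2}). \tag{5}$$

Suppose $\phi_0+sh\in\Phi_d$ for some fixed $s>0$. Moving from $\hat\phi_n$ a fraction $\varepsilon_n^{1/2}+n^{-1}$ of the way to this point gives $R_n(sh-u_n)\le o(n^{-1/2})$. Since $R_n(u_n)\le E_n(eu_n)$, we conclude that

$$R_n(h)\le o_p(n^{-1/2}). \tag{6}$$

Under the assumptions of (i), (6) applies to every smooth $h$ with $\partial_1^ph\le0$.

Choose nonzero functions $\chi\in C_c^\infty(I)$ and $\psi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $0\le\psi\le1$. For fixed $N$ and $1\le j\le N$, put

$$\psi_j(t)=\psi(Nt-j+1),\qquad h_j(x)=(-1)^{p+1}\chi^{(p)}(x_1)\psi_j(x_2).$$

Since $\partial_1^pu_n\le0$ on the slab,

$$\int u_nh_j=-\int\chi\,\psi_j\,\partial_1^pu_n\ge0.$$

Let $v=x_1^p$ and $B=\|\chi^{(2p)}\|_\infty/p!$. For $\mathcal A\subset\{1,\dots,N\}$, put $h_{\mathcal A}=\sum_{j\in\mathcal A}h_j$. The supports of the $\psi_j$ are disjoint, so $\partial_1^p(-h_{\mathcal A}-Bv)\le0$. By (6) and (5),

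$$BR_n(v)\ge-R_n(h_{\mathcal A})-o_p(n^{-1/2})\ge-E_n(eh_{\mathcal A})-o_p(n^{-1/2}).$$

Maximizing over the finitely many sets $\mathcal A$ gives

$$B\sqrt nR_n(v)\ge\sum_{j=1}^N\{\sqrt nE_n(eh_j)\}_--o_p(1),$$

where $y_-=\max(-y,0)$. The sum converges in law to $\sigma N^{-1/2}\sum_{j\le N}(Z_j)_-$, with independent standard normal $Z_j$. Neither $\sigma>0$ nor $B$ depends on $N$. As $N$ is arbitrary, $\sqrt nR_n(v)\to\infty$ in probability. Now (5) with $h=v$ proves (i).

For (ii), we first show that the functions in (i) are dense. Any $\phi\in\Phi_d$ is approximated by

$$\phi_1(x)=(1-\delta)\,E\phi\{(1-\delta)x+\delta V\},$$

where $V$ has a smooth density with compact support in $(0,1)^d$. This function is smooth and satisfies all bounds strictly. Let $\psi$ now be smooth, supported in $[-1,1]$, with values in $[0,1]$ and equal to 1 near 0. Add to $\phi_1$ the function

$$\int_0^{x_1}\frac{(x_1-t)^{p-1}}{(p-1)!}\,\psi\Big(\frac{t-1/2}{\delta'}\Big)\{L-\partial_1^p\phi_1(t,x_2,\dots,x_d)\}\,dt.$$

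The new value of $\partial_1^p$ is a convex combination of $\partial_1^p\phi_1$ and $L$, and it equals $L$ on a slab. Every other derivative of order at most $p$ changes by $O(\delta')$. For small $\delta'$ the sum satisfies the assumptions of (i).

For fixed $n$, the law of the sample is continuous in $\phi$ in total variation. Hence the set

$$O_k=\bigcup_{n\ge k}\big\{\phi:P_\phi\{\sqrt n(\rho(\hat\phi_n)-\rho(\phi))<-k\}>1-1/k\big\}$$

is open. It is dense by (i), and $\bigcap_kO_k$ is the required residual set. □

For Remark (i) after Theorem 5, take $d=1$ and $\phi_0\equiv L_0$, with the bump functions $\psi_j$ above. Then $u_n\le0$, and (6) applies to $h=-\psi_j$. With (5) this gives $\int u_n\psi_j\le-\{E_n(e\psi_j)\}_-+o_p(n^{-1/2})$. Since $\int u_n\le\sum_j\int u_n\psi_j$, the claim follows by letting $N$ grow as before.

**REFERENCES**

BOGACHEV, V. I. (1998). *Gaussian Measures*. Amer. Math. Soc., Providence.

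CAROLAN, C. and DYKSTRA, R. (1999). Asymptotic behavior of the Grenander estimator at density flat regions. *Canad. J. Statist.* **27** 557–566.

CHEN, Y. and WELLNER, J. A. (2016). On convex least squares estimation when the truth is linear. *Electron. J. Stat.* **10** 171–209.

CHERNOFF, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

CROUZEIX, M. and THOMÉE, V. (1987). The stability in $L_p$ and $W_p^1$ of the $L_2$-projection onto finite element function spaces. *Math. Comp.* **48** 521–532.

DE BOOR, C. (2001). *A Practical Guide to Splines*, rev. ed. Springer, New York.

DEMKO, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

DÜMBGEN, L., RUFIBACH, K. and WELLNER, J. A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* **55** 101–107.

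GACH, F. and PÖTSCHER, B. M. (2011). Nonparametric maximum likelihood density estimation and simulation-based minimum distance estimators. *Math. Methods Statist.* **20** 288–326.

GEYER, C. J. (1994). On the asymptotics of constrained $M$-estimation. *Ann. Statist.* **22** 1993–2010.

JANKOWSKI, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* **42** 625–653.

KERYAN, K. and PASSENBRUNNER, M. (2018). Projection operators onto spaces of Chebyshev splines. Preprint.

MARSHALL, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 174–176. Cambridge Univ. Press.

NICKL, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* **138** 411–449.

PASSENBRUNNER, M. and SHADRIN, A. (2014). On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory* **180** 77–89.

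SHADRIN, A. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture. *Acta Math.* **187** 59–137.

SILVERMAN, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

SÖHL, J. (2015). Uniform central limit theorems for the Grenander estimator. *Electron. J. Stat.* **9** 1404–1423.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

VOLKOV, YU. S. (2005). Unconditional convergence of one more middle derivative for odd-degree spline interpolation. *Dokl. Math.* **71** 250–252.

WANG, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

WONG, W. H. and SEVERINI, T. A. (1991). On maximum likelihood estimation in infinite dimensional parameter spaces. *Ann. Statist.* **19** 603–632.
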